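# The Query Cost of Cooperative Negotiation under Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A provisioner must divide $d$ divisible resources among $n\ge2$ computing elements, whose monotone, $[0,1]$-valued utility functions it can only sample. We ask how many samples per element are needed to bring minimax regret down to $r$. For one resource and $1\le r\le n/2$, the answer is $(1+o(1))\,n/r$ as $n/r\to\infty$, and two rounds of queries suffice. No target below $1$ can be guaranteed. This replaces the quadratic query bound of Boutilier, Das, Kephart, Tesauro and Walsh by an asymptotically exact linear one, corrects the regret level they state, and refutes their conjecture that logarithmically many queries are enough. For $d$ resources and $d\le r\le n$, the answer lies between $(cn/r)^d-1$ and $(Cn/r)^d$, where $c,C>0$ are absolute constants. We also determine exactly the least regret that finitely many queries can guarantee.

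## 1 Introduction

In a self-managing computing system, the component that controls a resource seldom knows what the resource is worth to the components that use it. Boutilier et al. [3] model this situation with a *provisioner* and $n$ *workload managers (WMs)*. The provisioner asks each WM for its utility at selected resource levels. It then chooses an allocation whose worst-case loss, or *regret*, is small over all monotone utility functions that fit the answers. Since each answer may require a long simulation, the cost of interest is the number of queries.

Let $\varepsilon_i$ be the utility of the whole supply to WM $i$. The main guarantee of [3], its Proposition 2, states that with one resource, $2n(n-1)$ queries per WM reduce minimax regret to $\frac12\max_i\varepsilon_i$. Its footnote 7 conjectures that an adaptive strategy needs only logarithmically many queries. Multiple resources are left to future work.

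We address all three points. Scale utilities so that $\max_i\varepsilon_i\le1$, and let $Q(n,d,r)$ be the number of queries per WM needed in the worst case to reach minimax regret $r$ with $d$ resources and $n\ge2$ WMs.

First, the factor $\frac12$ is not attainable. If $n>d$, then $Q(n,d,r)$ is finite exactly when $r\ge d$. The correct worst-case target for one resource is therefore $\max_i\varepsilon_i$.

Second, for one resource and $1\le r\le n/2$,

$$\frac nr-7\;\le\; Q(n,1,r)\;\le\;\frac nr+O\!\left(\Big(\frac nr\Big)^{4/5}\log\frac nr\right).\tag{1}$$

So the best attainable guarantee costs $(1+o(1))n$ queries per WM. The conjecture fails even after the target is corrected, and at every constant multiple of the corrected target.

Third, for any number of resources and $d\le r\le n$,

$$\Big(\frac{n}{66\,r}\Big)^d-1\;\le\;Q(n,d,r)\;\le\;\Big(\frac{Cn}{r}\Big)^d,\tag{2}$$

where $C$ does not depend on $n$, $d$ or $r$. The upper bound uses one round of queries and includes the extreme case $r=d$.

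Section 2 states the allocation problem, and Section 3 places it among earlier results. Section 4 defines minimax regret and reduces upper bounds to a rounding problem. Section 5 proves the lower bounds and then gives the elicitation strategies. Section 6 lists open questions.

## 2 Resource Allocation with Several Resource Types

There are $n\ge2$ WMs and one divisible unit of each of $d$ resources, such as processor time, memory and bandwidth. A *bundle* is a point of $[0,1]^d$, and bundles are compared coordinatewise. An *allocation* is a list of bundles $\mathbf a=\langle a_1,\dots,a_n\rangle$ with $\sum_i a_{ij}\le1$ for each resource $j$. It is *exhaustive* if all these sums equal $1$.

WM $i$ has a nondecreasing utility function $u_i$ on bundles, with $u_i(\mathbf 0)=0$ and *utility gap* $\varepsilon_i=u_i(\mathbf 1)$. We assume neither continuity nor concavity. The gaps are known to the provisioner (otherwise they cost one more query each), and we scale and order them so that $1\ge\varepsilon_1\ge\dots\ge\varepsilon_n$. The provisioner seeks to maximize

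$$V(\mathbf a,\mathbf u)=\sum_i u_i(a_i).$$

A *query* presents a bundle $x$ to a WM $i$ and returns $u_i(x)$ exactly. For $d=1$ this is the setting of the worst-case analysis in [3].

## 3 Negotiation as a Query Problem

Later work on this model developed faster regret computations and better elicitation heuristics [9], and regret-based elicitation was also applied to constraint-based decision problems [4]. We know of no published improvement on the quadratic worst-case query count.

The closest guarantee comes from multi-unit auctions. Dobzinski and Nisan [6, proof of Lemma 3.7] divide the supply into $n^2$ equal parts, discard the largest holder, and use its share to round all other holdings up. In our terms, this gives regret $\max_i\varepsilon_i$ with $n^2$ queries per WM. A geometric grid, a standard device in approximation schemes, would lower the count to $O(n\log n)$. Our one-round strategies borrow the idea of discarding and rounding up. What is new in them is the choice of sample points and, for several resources, the choice of WMs to discard. With finitely many identical units, arbitrarily good approximation needs far less communication than exact optimization [8]. Those bounds grow with the number of units, so they do not apply to a divisible resource.

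When the utilities are fully known, convexifying a separable problem with $d$ constraints loses at most the sum of the $d$ largest nonconvexities. This is due to Udell and Boyd [10], who sharpened a bound of Aubin and Ekeland [1]. A similar sum appears in our regret floor. Applying their theorem to sampled utilities would add a sampling error to that sum, whereas we need to meet the floor exactly.

Our query lower bounds hide a perturbation between sample points, a classical technique in black-box optimization [7]. Caragiannis et al. [5] use it, with linear answers as we do, for fair lotteries over homogeneous goods. Concentrating samples where a function is nearly optimal is familiar from certified Lipschitz optimization [2], and our two-round strategy does this after subtracting a price. The proofs below do not rely on any of these results.

## 4 Minimax Regret

### 4.1 Sampled Utility Functions

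Suppose finitely many samples have been collected. We always count $\mathbf 0$ and $\mathbf 1$ as sampled, at no charge. Following [3], a utility vector is *feasible* if its components are nondecreasing and agree with the samples. Let $U$ be the set of feasible vectors.

**Definition** The *max regret* of an allocation and the *minimax regret* of the samples are

$$MR(\mathbf a)=\sup_{\mathbf u\in U}\,\sup_{\mathbf a'}\,\big[V(\mathbf a',\mathbf u)-V(\mathbf a,\mathbf u)\big],\qquad MMR=\inf_{\mathbf a}MR(\mathbf a).$$

The *query cost* $Q(n,d,r)$ is the least $q$ such that some adaptive strategy asks each WM at most $q$ queries and always ends with $MMR\le r$. It is $\infty$ if no such $q$ exists.

### 4.2 Bounding Regret by Rounding

An allocation is *pointwise* if each WM receives a bundle at which it has been sampled. Such an allocation has the same value under every $\mathbf u\in U$. All our strategies finish by choosing a pointwise allocation $\mathbf p^*$ of greatest value.

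**Lemma 1** *Suppose that for each $\mathbf u\in U$ and each exhaustive allocation $\mathbf a$, some pointwise allocation $\mathbf p$ has $V(\mathbf p,\mathbf u)\ge V(\mathbf a,\mathbf u)-r$. Then $MR(\mathbf p^*)\le r$.*

*Proof.* By monotonicity, it suffices to compare $\mathbf p^*$ with exhaustive allocations. Moreover, $V(\mathbf p^*,\mathbf u)\ge V(\mathbf p,\mathbf u)$ for every $\mathbf u\in U$. ∎

## 5 Elicitation Strategies

### 5.1 Limits on Any Strategy

We begin with the regret that no amount of sampling removes. Put

$$\phi=\min\Big\{\sum_{i\le \min(d,n)}\varepsilon_i,\ \sum_{i\ge2}\varepsilon_i\Big\}.$$

**Proposition 1** *For any gaps $\varepsilon_1\ge\dots\ge\varepsilon_n$, there is a utility vector with these gaps for which every finite set of samples has $MMR\ge\phi$.*

*Proof.* Say that $x$ *satisfies* WM $i$ if all its coordinates are positive and, when $i\le d$, its $i$th coordinate equals $1$. Let $u_i(x)=\varepsilon_i$ if $x$ satisfies $i$, and $u_i(x)=0$ otherwise. An allocation that satisfies some WM $i\le d$ satisfies no other WM. Hence every allocation has value at most $\max\{\varepsilon_1,\sum_{i>d}\varepsilon_i\}$.

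Fix the samples and an allocation $\mathbf a$. Choose $\theta\in(0,1/n)$ so small that no coordinate of a sampled bundle or of $\mathbf a$ lies in $(0,\theta]$ or in $[1-(n-1)\theta,1)$. Define an allocation $\mathbf z$ by $z_{ij}=1-(n-1)\theta$ if $i=j$, and $z_{ij}=\theta$ otherwise. Let $\tilde u_i(x)=\varepsilon_i$ if $x\ge z_i$, and $\tilde u_i(x)=0$ otherwise.

Then $\tilde{\mathbf u}$ agrees with $\mathbf u$ at the samples and at $\mathbf a$, while $V(\mathbf z,\tilde{\mathbf u})=\sum_i\varepsilon_i$. So $MR(\mathbf a)\ge\phi$. ∎

For one resource and equal gaps, $\phi=\max_i\varepsilon_i$. Proposition 2 of [3] therefore does not hold with the factor $\frac12$. Requiring strictly increasing utilities does not rescue it. With unit gaps and $0<\kappa<1$, replace each $u_i(x)$ by $(1-\kappa)u_i(x)+\kappa x$, and likewise each $\tilde u_i$. The same proof gives $MMR\ge1-\kappa$.

Next we bound the cost of attainable targets. The hard instance is fixed in advance, so neither adaptivity nor randomization helps.

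**Proposition 2** *Let $d=1$, $r\ge1$, and $u_i(x)=\min\{1,nx/2\}$ for all $i$. Any samples with $MMR\le r$ contain, on average, at least $n/r-7$ queries per WM.*

*Proof.* Rescale the resource so that the supply is $n/2$ and $u_i(y)=\min\{1,y\}$. Suppose WM $i$ has answered $q_i$ queries, with average $q<n/r-7$. In particular $n>7r$.

Choose an integer $k\in[2r+2,2r+4)$ with $n-k$ even, so that $k<6r$. Hold the $k$ most frequently queried WMs in *reserve*, and group the others into pairs.

The samples of WM $i$ cut $[0,1]$ into at most $q_i+1$ bins. The bin containing a uniformly random point has expected width equal to the sum of the squared widths, which is at least $1/(q_i+1)$. For each pair $i,i'$ we can therefore choose points with $z_i+z_{i'}=1$, interior to bins of widths $w_i$ and $w_{i'}$, such that

$$w_i+w_{i'}\ge\frac1{q_i+1}+\frac1{q_{i'}+1}.$$

By convexity, these widths sum to at least $(n-k)/(q+1)>(n-6r)/(n/r-6)=r$. Each is at most $1$, so some set $T$ of paired WMs has $r<\sum_{i\in T}w_i\le r+1$.

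Let $\mathbf y$ be any allocation. For $i\in T$, let $[l_i,h_i]$ be the chosen bin. Put $c_i=y_i$ if $y_i\in(l_i,h_i)$, and $c_i=l_i$ otherwise. Let $\tilde u_i$ equal $l_i$ on $[l_i,c_i]$, equal $h_i$ on $(c_i,h_i]$, and equal $u_i$ elsewhere. For $i\notin T$, let $\tilde u_i=u_i$. Then $\tilde{\mathbf u}$ is feasible.

We build a competing allocation $\mathbf y'$. For $i\in T$, let $y_i'=c_i+\theta$, with $\theta>0$ small enough to stay in the bin. Give every other paired WM its point $z_i$. The paired WMs now hold a total within $r+1\le k/2$ of $(n-k)/2$. The remaining supply thus lies in $[0,k]$, and we divide it equally among the reserve.

All $y'_i$ lie in $[0,1]$, and $u_i(y)\le y$ everywhere. Hence

$$\big(\tilde u_i(y_i')-y_i'\big)-\big(\tilde u_i(y_i)-y_i\big)\ \ge\ \begin{cases}w_i-\theta,&i\in T,\\0,&i\notin T.\end{cases}$$

Sum over $i$, use $\sum_i y_i'=n/2\ge\sum_i y_i$, and let $\theta\to0$. This gives $MR(\mathbf y)\ge\sum_{i\in T}w_i$. Since $T$ does not depend on $\mathbf y$, we have $MMR>r$. ∎

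For several resources, we also bound the loss of a provisioner that does not need to certify its answer.

**Proposition 3** *Let $f(x)=\min\{1,n\|x\|_1/(2d)\}$. If $u_i=f$ for all $i$, then any samples with at most $q$ queries per WM have*

$$MMR\ge\frac{n}{66\,(q+1)^{1/d}}.$$

*Moreover, every randomized strategy that asks at most $q$ queries per WM and then chooses an allocation has at least this expected loss, relative to the optimum, on some utility vector.*

*Proof.* Let $m=\lfloor n/2\rfloor$ and $h=(2q+2)^{-1/d}/(2e)$. For $i\le m$, draw $z_i$ independently and uniformly from $(0,1/n]^d$. Put $\tilde u_i(x)=\max\{f(x),f(z_i)+h\}$ if $x\ge z_i$, and $\tilde u_i(x)=f(x)$ otherwise. For $i>m$, put $\tilde u_i=f$. These functions are nondecreasing and have gap $1$, since $f(z_i)+h<1$.

Give $z_i$ to each $i\le m$, and divide the rest equally among the other WMs. No coordinate exceeds $2/n$, so $f$ is linear on these bundles, and the value is $n/2+mh$. On the other hand, any allocation $\mathbf a$ has value at most $n/2$, plus $h$ for each $i$ with $\tilde u_i(a_i)\ne f(a_i)$.

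For a fixed bundle $x$, the event $\tilde u_i(x)\ne f(x)$ requires $z_i\le x$ and $\|x-z_i\|_1<2dh/n$. Its probability is at most

$$n^d\,\frac{(2dh/n)^d}{d!}\le(2eh)^d=\frac1{2q+2}.$$

So $\tilde u_i$ agrees with $f$ at any $q+1$ fixed bundles with probability at least $\frac12$.

For the first claim, fix $\mathbf a$. Choose each $z_i$ so that $\tilde u_i=f$ at the samples and at $a_i$. Then $MR(\mathbf a)\ge mh$.

For the second claim, fix $i\le m$, the strategy's random choices, and all $z_{i'}$ with $i'\ne i$. Running the strategy with $f$ in place of $\tilde u_i$ determines at most $q$ queries to WM $i$ and a final bundle for it. With probability at least $\frac12$, $\tilde u_i=f$ at all these bundles, and then the true run is identical. The expected loss is thus at least $mh/2$ on average over the $z_i$, and hence for some choice of them.

Finally, $m\ge n/3$ gives $mh/2\ge n/(24e\,(q+1)^{1/d})$, and $24e<66$. ∎

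Propositions 2 and 3 give the lower bounds in (1) and (2).

### 5.2 One-Round Strategies

The halving procedure of [3] samples a uniform grid. This is wasteful, because an allocation with large holdings also has a large holding to discard. Letting the spacing grow quadratically already makes the cost linear.

**Proposition 4** *Let $d=1$. Sampling each WM at*

$$\tau^j=\min\Big\{1,\frac{j}{n(4n-j)}\Big\},\qquad 0\le j<4n,$$

*takes at most $4n-3$ queries per WM and gives $MMR\le\varepsilon_1$.*

*Proof.* We have $\tau^0=0$ and $\tau^{4n-2}=\tau^{4n-1}=1$, which gives the count. Before truncation at $1$, the numbers $1/(\tau^j+1/n)=n-j/4$ are spaced $\frac14$ apart. Rounding $a_i$ up to a sample point therefore adds at most $c_i^2/(4-c_i)$, where $c_i=a_i+1/n$.

In an exhaustive allocation, discard a largest holding $M\ge1/n$, and put $\beta=M+1/n$. The remaining $c_i$ are at most $\beta$ and sum to $2-\beta$. Rounding up all the remaining holdings adds at most $\beta(2-\beta)/(4-\beta)\le\beta/2\le M$. The result is a pointwise allocation in which only one WM is worse off, so Lemma 1 applies. ∎

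With $d$ resources, the product of these grids reaches regret $d$ with at most $(4n)^d$ queries, since we may discard the largest holder of each resource. To reach (2) we must save a further factor of order $d^d$ without discarding more WMs.

The obstacle is that $d$ discarded WMs cannot always release a fraction of order $d/n$ of every resource. We show instead that they can release fractions of order $1/n,2/n,\dots,d/n$, in some order. The proof uses a greedy argument with a truncated potential, in the style of submodular covering [11].

**Lemma 2** *Let $(a_{ij})$ be a nonnegative $n\times d$ matrix, and let $\rho\ge1$ be an integer. Let $\xi\in[0,1]^n$ satisfy $\sum_i\xi_i\le\rho d$ and $\mu_j:=\sum_i\xi_ia_{ij}>0$ for all $j$. Then there are a set $S$ of at most $\rho d$ WMs and a permutation $(k_1,\dots,k_d)$ of $(1,\dots,d)$ such that*

$$\sum_{i\in S}a_{ij}\ge\frac{k_j\,\mu_j}{9d}\quad\text{for every }j.$$

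*Proof.* Write $f_j(T)=\sum_{i\in T}a_{ij}$. Given a set $J$ of $k\ge1$ resources, define targets $c_j=k\mu_j/(9d)$. We claim that there are a nonempty $J'\subseteq J$ and a set $T$ with $|T|\le\rho|J'|$ such that $f_j(T)\ge c_j$ for all $j\in J'$.

If $a_{ij}\ge c_j$ for some $i$ and some $j\in J$, take $T=\{i\}$ and $J'=\{j\}$. Otherwise, grow $T$ from the empty set and track

$$F(T)=\sum_{j\in J}\min\{2,f_j(T)/c_j\}.$$

Call $j\in J$ *short* if $f_j(T)<c_j$. Since every $a_{ij}<c_j$, adding $i\notin T$ raises $F$ by at least $g_i=\sum_{j\text{ short}}a_{ij}/c_j$. For a short $j$,

$$\sum_{i\notin T}\xi_ia_{ij}\ge\mu_j-c_j\ge\frac89\mu_j=\frac{8d}{k}c_j.$$

So while at least $k/2$ resources are short, $\sum_{i\notin T}\xi_ig_i\ge4d$, and some $i\notin T$ has $g_i\ge4/\rho$. Add that $i$ to $T$. As $F\le2k$, the process stops after at most $\rho k/2$ additions. More than $k/2$ resources then meet their targets, and we take these as $J'$. This proves the claim.

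Start with all $d$ resources and apply the claim repeatedly. Each time, give the members of $J'$ the labels $k,k-1,\dots,k-|J'|+1$ and remove them from $J$. Let $S$ be the union of the sets $T$. ∎

**Proposition 5** *Let $d\le r\le n$ and $C=2\cdot10^6$. There is a set of at most $(Cn/r)^d$ bundles, depending only on $n$, $d$ and $r$, such that sampling every WM on it gives*

$$MMR\le\varepsilon_1+\dots+\varepsilon_{\lfloor r\rfloor}\le r.$$

*Proof.* Let $\rho=\lfloor(r+1)/(d+1)\rfloor\ge1$ and $L=n/(\rho d)$. Then $\rho d+\rho-1\le r$ and $\rho d\ge r/4$, so $1\le L\le4n/r$.

*The queries.* A *type* consists of three things:

- a power of two $w$ with $1\le w\le2Ld$;
- a resource $j^*$;
- a vector $t$ of $d$ nonnegative integers with sum at most $3d$.

For a given type, put

$$v=\min\{w,L\},\qquad \delta_j=\frac{2^{-t_j}}{135L},\qquad h_j=\begin{cases}\delta_j\,vw/n,&j=j^*,\\ \delta_j\,w/n,&j\ne j^*.\end{cases}$$

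Tile the nonnegative orthant by boxes with sides $h_1,\dots,h_d$. For each box that meets $\{x\ge0:\|x\|_1\le dw/n\}$, query its upper corner, with coordinates truncated at $1$. Do this for all types.

*The count.* Since $h_j\le w/n$, the selected boxes of a type lie in $\{x\ge0:\|x\|_1\le2dw/n\}$. Comparing volumes, their number is at most

$$\frac{(2dw/n)^d}{d!\prod_jh_j}=\frac{(2d)^d}{d!\,v\prod_j\delta_j}\le\frac{(2160\,eL)^d}{v}.$$

The sum of $1/v$ over the choices of $w$ is at most $2+(1+\log_2(2Ld))/L\le2+2d\le4d$. There are $d\binom{4d}{d}\le d\,16^d$ choices of $(j^*,t)$. As $4d^2\le4^d$, the total is at most $(64\cdot2160\,eL)^d\le(Cn/r)^d$.

*The rounding.* Let $\mathbf a$ be exhaustive, and put $s_i=\|a_i\|_1/d$, so that $\sum_is_i=1$. Let $w_i$ be the least power of two that is at least $\max\{1,ns_i\}$, and let $v_i=\min\{w_i,L\}$. Since $w_i\le1+2ns_i$, we have $\sum_iw_i\le3n$.

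Lemma 2 therefore applies with $\xi_i=v_i/(3L)$, and gives $S$ and $(k_j)$. Set $t_j=\lceil\log_2(d/k_j)\rceil$. Then

$$\sum_jt_j\le d+\log_2(d^d/d!)\le3d,\qquad \delta_j\le\frac{k_j}{135Ld}.$$

Give nothing to the WMs in $S$, or to the at most $\rho-1$ WMs with $s_i>1/\rho$. This discards at most $\lfloor r\rfloor$ WMs. Every other WM $i$ has $w_i\le2n/\rho=2Ld$. Let $j^*_i$ index a largest coordinate of $a_i$, and round $a_i$ up to the queried corner of its box of type $(w_i,j_i^*,t)$.

This raises coordinate $j$ by at most $\delta_j(w_i/n+2v_ia_{ij})$. The bound is immediate if $j\ne j_i^*$ or $w_i=1$. In the remaining case it follows from $w_i/n<2s_i\le2a_{ij}$.

Since $\sum_iv_ia_{ij}\ge\sum_i a_{ij}=1$, the total increase in resource $j$ is at most

$$\delta_j\Big(3+2\sum_iv_ia_{ij}\Big)\le5\delta_j\sum_iv_ia_{ij}=15L\delta_j\mu_j\le\frac{k_j\mu_j}{9d}.$$

The WMs in $S$ released at least this much, so the result is a pointwise allocation. Only discarded WMs are worse off, and Lemma 1 completes the proof. ∎

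This proves (2). It also shows that Proposition 1 is exact.

**Corollary** *For any gaps, the least minimax regret that finitely many queries can guarantee is $\phi$.*

*Proof.* Giving everything to WM 1 has max regret at most $\sum_{i\ge2}\varepsilon_i$. If $\phi$ is smaller than this, then $d<n$, and Proposition 5 with $r=d$ attains $\phi$. Proposition 1 shows that nothing smaller can be guaranteed. ∎

### 5.3 An Asymptotically Optimal Strategy for One Resource

To match the leading constant in Proposition 2, we let the first answers direct the later queries. A coarse round finds a price for the resource. A fine round then samples each WM only where it is nearly content at that price.

The analysis must control two losses, one from sampling and one from leaving resource unused when a large holding is reduced. At $r=1$ there is no room to add their worst cases. We show that they trade off, because a WM that needs many samples is also able to absorb unused resource.

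**Proposition 6** *Let $d=1$, $r\ge1$ and $N=n/r\ge2$. There is a deterministic two-round strategy that asks each WM at most $N+O(N^{4/5}\log N)$ queries and ends with $MMR\le r$. The implied constant is absolute.*

*Proof.* Proposition 5 covers bounded $N$, so assume that $\eta=N^{-1/5}\le10^{-3}$. Put

$$\gamma=\eta^4,\qquad s=2\eta^3,\qquad K=\Big\lceil\frac{(1+\eta)N}{1-150\eta}\Big\rceil=N+O(N^{4/5}).$$

*First round.* Sample each WM on the grid

$$G=\big\{\min\{1,((1+\gamma)^j-1)/n\}:j=0,1,2,\dots\big\}.$$

A *coarse bin* is an interval $(g',g]$ between consecutive points of $G$. Let $x^+$ be the least point of $G$ that is at least $x$. Then

$$x^+-x\le\sigma(x):=\gamma(x+1/n),$$

and every allocation satisfies $\sum_i\sigma(a_i)\le2\gamma$.

For a price $\lambda\ge0$, let $\pi_i=\max_{g\in G}(u_i(g)-\lambda g)\ge0$, and let $x_i$ be the smallest maximizer. Every maximizer $g$ has $\lambda g\le1$. Each $x_i$ is a nonincreasing, right-continuous step function of the price. Fix the least $\lambda$ for which $\sum_ix_i\le1-s$. Then $\lambda\le2n$. If $\lambda=0$, the $x_i$ give each WM its maximum utility and we are done, so assume $\lambda>0$.

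By minimality of $\lambda$, the largest maximizers sum to more than $1-s$. Switch WMs one at a time from their smallest to their largest maximizer, and stop just before the total exceeds $1-s$. Each switch adds at most $1/\lambda$. We obtain a pointwise allocation of value at least

$$V_0=\sum_i\pi_i+\lambda(1-s)-1.$$

*Second round.* From the first answers, compute

$$D_i(x)=\pi_i-u_i(x^+)+\lambda x^+\ge0,\qquad A_i=\{x\in[0,1]:D_i(x)\le\eta\}.$$

Each $A_i$ is a union of coarse bins, possibly together with $\{0\}$. Write $|A_i|$ for its length. Since $\lambda x^+\le1+D_i(x)$, we have $A_i\subseteq[0,(1+\eta)/\lambda]$, and so

$$m:=\lambda\max_i|A_i|\le1+\eta.$$

Cut each coarse bin of $A_i$ into as few equal pieces of length at most $|A_i|/K$ as possible, and query WM $i$ at the cuts. This takes at most $K$ queries.

*Rounding up.* Fix a feasible $\mathbf u$ and an exhaustive allocation $\mathbf a$. In verifying the hypothesis of Lemma 1, we may assume $V(\mathbf a,\mathbf u)\ge V_0$. Then

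$$\sum_iD_i(a_i)\le\sum_i\pi_i-V_0+\lambda(1+2\gamma)=1+\lambda(s+2\gamma)\le1+8n\eta^3.$$

Let $b_i$ be the least sample point of WM $i$ that is at least $a_i$. If $a_i\in A_i$, then $\lambda(b_i-a_i)\le m/K$. Otherwise $D_i(a_i)>\eta$, and

$$\lambda(b_i-a_i)\le\lambda\sigma(a_i)\le\gamma(3+D_i(a_i))\le4\eta^3D_i(a_i).$$

Using $n\eta^5=r$, we obtain

$$E:=\lambda\Big(\sum_ib_i-1\Big)\le\frac{nm}{K}+36\eta r.\tag{3}$$

The holdings $b_i$ have total value at least $V(\mathbf a,\mathbf u)$. If $E\le0$ they form an allocation and we are done. Assume $E>0$. We must bring the holdings within the supply while losing at most $r$.

*Donors.* By the definition of $\pi_i$,

$$u_i(b_i)\le u_i(a_i^+)\le\pi_i+\lambda b_i+\lambda\sigma(a_i).\tag{4}$$

Call WM $i$ a *donor* if $b_i>x_i$ and $u_i(b_i)-u_i(x_i)\le(1+\eta)\lambda(b_i-x_i)$. To *move* a donor is to lower its holding from $b_i$ to $x_i$.

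Since $u_i(x_i)=\pi_i+\lambda x_i$, (4) shows that every non-donor has $b_i\le x_i+\sigma(a_i)/\eta$. Moving all donors therefore leaves a total of at most

$$\sum_i\big(x_i+\sigma(a_i)/\eta\big)\le1-s+2\gamma/\eta=1.\tag{5}$$

*Case 1: $m\le1/3$.* By (3), $E<0.4r$. If some $b_i\ge E/\lambda$, replace it by $0$, which loses at most $1\le r$. Otherwise, move donors one at a time until the holdings fit, as they eventually do by (5). This frees at most $2E/\lambda$, and so loses at most $2(1+\eta)E<r$.

*Case 2: $m>1/3$.* Choose $k$ with $\lambda|A_k|=m$. This WM will absorb the unused resource. Let $y_0$ be the least point of $G\cap A_k$. Since $D_k(x_k)=0$, this point exists and $y_0\le x_k$.

Every coarse bin of $A_k$ has length at most $\gamma(3+\eta)/\lambda\le\eta/\lambda$. The window $W=[y_0,y_0+(1+\eta)/\lambda]$ contains all of $A_k$ except for at most one coarse bin. Hence $\lambda|W\setminus A_k|\le1-m+2\eta$.

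For $R\in W$, let $y(R)$ be the largest point of $G\cap A_k$ that is at most $R$. The interval $(y(R),R]$ meets at most one coarse bin of $A_k$, namely one containing $R$. Consequently,

$$\lambda(R-y(R))\le1-m+3\eta.\tag{6}$$

List the donors other than $k$ in any order, and let $\Lambda_t$ be the utility lost by moving the first $t\ge0$ of them. Put

$$\beta=\min\{b_k,1/\lambda\},\qquad R_t=\beta+\frac1\lambda\Big(\frac{\Lambda_t}{1+\eta}-E\Big).$$

After these $t$ moves, at least $R_t$ is available for WM $k$. Also $R_0\le1/\lambda$. Each move loses at most $1$, so it raises $R_t$ by at most $1/\lambda$.

If some $R_t\ge y_0$, stop at the first such $t$. Then $R_t\le y_0+1/\lambda$, so $R_t\in W$, and we give WM $k$ the amount $y=y(R_t)$. If there is no such $t$, move all the listed donors, let $t$ be their number, and give WM $k$ the amount $y=y_0$. This fits by (5), because $y_0\le x_k$.

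Either way we have a pointwise allocation with $\lambda(R_t-y)\le1-m+3\eta$. In the first situation this is (6). In the second, the left side is negative and the right side is positive. In both, $\lambda R_t\le\lambda y_0+1\le3$, so

$$\Lambda_t=(1+\eta)\big(E+\lambda(R_t-\beta)\big)\le(1+\eta)E+\lambda(R_t-\beta)+3\eta.$$

It remains to account for WM $k$. We have $u_k(b_k)\le\pi_k+\lambda\beta+\eta$. For $b_k\ge1/\lambda$ this holds because $u_k\le1$. For $b_k<1/\lambda$ it follows from (4), since then $\lambda\sigma(a_k)\le3\gamma$. We also have $u_k(y)\ge\pi_k+\lambda y-\eta$, because $y\in G\cap A_k$. The total loss is therefore at most

$$\Lambda_t+\lambda(\beta-y)+2\eta\le(1+\eta)E+1-m+8\eta.$$

By (3), the choice of $K$, and $m>1/3$,

$$(1+\eta)E\le rm(1-150\eta)+37\eta r\le rm-13\eta r.$$

Since $r\ge1$ and $m\le1+\eta$, we have $1-m+8\eta\le r(1-m+9\eta)$. Adding the two bounds shows that the loss is less than $r$. In both cases, Lemma 1 gives $MMR\le r$.

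*The count.* The strategy asks $K+O(N^{4/5}\log n)$ queries per WM. If $\eta r\le1$, then $n\le N^{6/5}$, and this is the claimed bound.

If $\eta r>1$, put $M=1/(\eta r)$. Run the strategy on the capped functions $u_i(\min\{x,M\})$, with target $(1-\eta)r\ge1$ in place of $r$. At most $\eta r$ WMs can hold more than $M$, so capping lowers the value of any allocation by at most $\eta r$. Truncating the chosen holdings at $M$ gives a pointwise allocation for the original functions, with max regret at most $(1-\eta)r+\eta r=r$.

The new target changes $K$ by $O(N^{4/5})$. A single query at $M$ answers all queries at or above $M$. Since $nM=N^{6/5}$, only $O(N^{4/5}\log N)$ grid points lie below $M$. ∎

Together with Proposition 2, this proves (1).

## 6 Concluding Remarks

For one resource and utilities in $[0,1]$, regret $r\ge1$ costs asymptotically $n/r$ queries per WM as $n/r$ grows. Rounds beyond the second can improve only the lower-order term. For $d$ resources, we have found the exact regret floor and, for $d\le r\le n$, bounds on the query cost of the form $(\Theta(n/r))^d$. These are worst-case statements about queries. They do not address the time needed to find the best pointwise allocation, and they are compatible with the much faster progress observed on particular instances in [3].

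The constants in Propositions 5 and 6 are large and have not been optimized. For systems of moderate size, the grid of Proposition 4 is the natural choice.

Two questions remain. For one resource, we do not know whether the error term in (1) can be made constant. For a fixed $d\ge2$, we do not know whether $Q(n,d,r)/(n/r)^d$ converges as $n/r\to\infty$ with $r\ge d$.
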